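# Subspace Clustering through Iterated Sub-Clusters: The Exact Recovery Threshold in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ normalized noisy points drawn from $K$ subspaces of dimension $d$ in $\mathbb R^D$. Li, Hannig and Mukherjee showed that nearest-neighbor sub-clusters are pure when the noise is weak and the subspaces are far apart. We give a sampling based algorithm that refines its sub-clusters over logarithmically many rounds. For balanced clusters and bounded noise per coordinate, it finds pure sub-clusters in time polynomial in $K$ and $D$ once the squared sines of the principal angles sum to $C\log(KD)$. The subspaces are otherwise arbitrary, and every principal angle may tend to zero. When $K$ and $D$ are at most a small power of $N$ and the noise per coordinate is bounded below, the algorithm attains the information-theoretic threshold for exact recovery, with the sharp constant, in time linear in $N$.

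## 1. Introduction

A union of subspaces is among the simplest models for high dimensional data with several groups. Subspace clustering is the task of deciding which point belongs to which subspace. For large datasets, Li, Hannig and Mukherjee (2018) proposed to sample a few points, attach to each a sub-cluster of nearest neighbors, and use these sub-clusters to label the data. Their main theorem gives conditions under which no sub-cluster mixes two subspaces. We ask how far such conditions can be relaxed by a method whose running time is linear in the number of points and polynomial in all other parameters.

### 1.1 Related Work

The standard guarantees for sparse, greedy and thresholding methods require the normalized affinity between subspaces to decay as an inverse power of $\log N$ (Soltanolkotabi et al., 2014; Park et al., 2014; Heckel and Bölcskei, 2015). Wang et al. (2022) allow affinity up to $1/2$ for noiseless data. Liu et al. (2026) treat noise, but analyze the global minimizer of the $K$-subspaces objective. The algebraic method of Chandra et al. (2023) needs non-degeneracy conditions.

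The model is also a normalized mixture of centered Gaussians. Let $w$ be the smallest mixing weight. Diakonikolas et al. (2023) estimate the covariances in polynomial time, with relative Frobenius error $\mathrm{poly}(1/w)$. Anderson et al. (2024) cluster in time $\mathrm{poly}(D)f(1/w)$ for a rapidly growing $f$. Chen and Kalavasis (2026) estimate the density of a well-conditioned mixture in quasi-polynomial time. To our knowledge, no polynomial-time method reaches Frobenius separation of order $\sqrt{\log(D/w)}$ for arbitrary noisy subspaces.

For mixtures that differ in their means, nearly optimal separation was reached by Li and Liu (2022) and Diakonikolas and Kane (2025). They raise the degree of a moment tensor one step at a time and compress after each step. We borrow this scheme and the randomized evaluation of Hermite polynomials. Shrinking a cover in rounds appears in Diakonikolas and Kane (2020) and Cao et al. (2027). Tuan and Hiep (2026) combine covers with local Hermite expansions. We also use Gaussian cloning (see Brennan et al., 2018), and rank-one resolvent updates in the manner of Batson et al. (2012).

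For known subspaces, the Bhattacharyya bound on classification error is studied by Nokleby et al. (2014) and Huang et al. (2015). Dreveton et al. (2024) identify Chernoff information as a general limit for clustering. Our lower bound is a standard argument of this kind. The new part is the matching algorithm.

### 1.2 Contribution

Let $\alpha_1,\dots,\alpha_d$ be the principal angles between two subspaces. The theorem of Li et al. (2018) requires $\sum_i\cos^2\alpha_i\le 2\log(2N)$, $d\ge4\log N$, and total noise energy below the signal energy. Theorem 1 obtains pure sub-clusters from
$$\sum_i\sin^2\alpha_i\ge C(1+\tau)^2\log(D/w),$$
where $\tau$ is the noise variance per coordinate and the signal has variance one in each direction of its subspace. Theorems 2 and 3 give exact recovery of all labels and a matching lower bound.

The compression in Li and Liu (2022) and Diakonikolas and Kane (2025) relies on positive semidefinite moment matrices of rank $K$. When components differ in their covariances, the corresponding matrices are indefinite and of high rank, so components can cancel. We split the coordinates into an estimated subspace and its complement. Because the signal covariances are projections, each block of coordinates yields a positive form when the other block is held fixed. A function of two variables whose rows and columns all lie in prescribed small spaces itself lies in a small space. Lemma 6 turns this observation into a compression step.

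The result has three limitations. We need $N\ge(D/w)^C$ for a large absolute constant $C$, which Li et al. do not. We assume that $d$, $\tau$ and $w$ are known. As $\tau\to0$ our conditions remain sufficient, but we do not claim that they are sharp.

### 1.3 Paper Organization

Section 2 outlines the algorithm. Section 3 gives the model, assumptions and theorems. Appendix A specifies the subroutines and contains the proofs. Appendix B describes their implementation.

### 1.4 Notation

$P_k$ is the orthogonal projection onto the $k$-th subspace. The $k$-th cluster has $N_k$ points, and $w\le w_k=N_k/N$ for all $k$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and trace norms. $\operatorname{top}(A)$ is the projection onto $d$ leading eigenvectors of $A$. The standard Gaussian measure is $\gamma$, and norms and inner products of functions refer to it. The letters $c,C$ denote positive absolute constants that may change between lines.

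Put $\kappa=1/(1+\tau)$, $\Sigma(P)=\kappa P+(1-\kappa)I$ and $\Sigma_k=\Sigma(P_k)$. For projections of rank $d$, all $\Sigma(P)$ have operator norm $1$, the same Frobenius norm $F$, and the same trace $J$. Note that $d\le F^2\le J\le D$.

## 2. The Algorithm for Iterated Sub-Clusters

The algorithm, called ISC, takes the data, $d$, $\tau$, $w$ and a confidence parameter $L$. Points are drawn from the dataset uniformly with replacement. The constants $C_0$ and $C_4$ are fixed in Appendix A, and $r_*=\sqrt{C_0L}/10$.

**Stage 1: In-sample clustering**

1. Draw $n=\lceil3L/w\rceil$ points. Estimate the subspace of each from its near neighbors (Lemma 2). Set $r=10^{-5}F$.
2. While $r\ge C_4\sqrt L$, repeat the following.
   - Around each current estimate, fit the density of a noisier version of the data (Lemmas 4–8).
   - Draw $n$ new points. For each, use a fitted density to generate a weighted synthetic sub-cluster, and take its leading eigenspace (Lemma 9).
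   - Replace the sampled points and estimates by the new ones, and halve $r$.
3. Link sampled points whose estimates satisfy $\kappa\|\hat P_i-\hat P_j\|_F\le2r_*$. Keep one estimate from each connected class.
4. Draw $\lceil e^{50L}\rceil$ points. Assign each point $y$ to the class that maximizes $|\hat Py|$. The sub-cluster of a sampled point is the set assigned to its class. For each sub-cluster compute $\bar P=\operatorname{top}(\sum yy^T)$.

**Stage 2: Out-of-sample classification**

5. Assign every point $y$ of the dataset to the class that maximizes $|\bar Py|$.

## 3. Clustering Accuracy

### 3.1 Model Specification

We use the model of Li et al. (2018). The $K\ge2$ subspaces are distinct and have dimension $d<D$. The points are independent, and a point of cluster $k$ is
$$y=x/|x|,\qquad x\sim\mathcal N(0,P_k+\tau I).$$
In their notation $\tau=d\sigma^2$. Only $y$ is observed, so we may equally take $x\sim\mathcal N(0,\Sigma_k)$. Following them, an algorithm has the *sub-cluster preserving property* if each of its sub-clusters is contained in one cluster.

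Let $\alpha^{(kl)}_i$ be the principal angles between subspaces $k$ and $l$. Define
$$\Delta^2=\min_{k\ne l}\|P_k-P_l\|_F^2=\min_{k\ne l}\,2\sum_{i=1}^d\sin^2\alpha_i^{(kl)},$$
$$\mathcal I(\tau)=\min_{k\ne l}\frac12\sum_{i=1}^d\log\Big(1+\frac{\sin^2\alpha_i^{(kl)}}{4\tau(1+\tau)}\Big),\qquad\mathcal I(0)=\infty .$$
The second quantity is the smallest Chernoff information between two components.

### 3.2 Theoretical Properties of ISC

#### 3.2.1 Assumptions

Here $C_0$ is a large absolute constant and $\varepsilon\in(0,1)$.

- **B1.** $L\ge\max\{C_0,\log(D/w)\}$ and $N\ge e^{C_0L}$.
- **B2.** $\Delta^2\ge C_0(1+\tau)^2L$.
- **B3.** $\mathcal I(\tau)\ge(1+\varepsilon)\log N$.

B1 says that the dataset is polynomially large. B2 is the separation needed to find the subspaces. B3 is the separation needed to label every point once they are found.

#### 3.2.2 Main Theorems

**Theorem 1.** *Under B1, Stage 1 uses at most $e^{C_0L}$ operations, and the following hold with probability at least $1-e^{-L}$.*

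*(a) The sampled subset meets every cluster. If its $i$-th point belongs to cluster $k$, then $\|\hat P_i-P_k\|_F\le(1+\tau)r_*$.*

*(b) Under B2, ISC has the sub-cluster preserving property. More precisely, the classes of Step 3 are the true clusters of the sampled subset, and each sub-cluster lies in the cluster of its sampled point. After relabeling, $\|\bar P_k-P_k\|_F\le e^{-15L}$ for all $k$.*

For $L$ of order $\log(D/w)$, the cost is polynomial in $D/w$. Part (a) needs no separation.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and put $c_\varepsilon=\varepsilon/C_0$ and $L=c_\varepsilon\log N$. Suppose that $D/w\le N^{c_\varepsilon}$, that B3 holds, and that*
$$\tau\ge\varepsilon/15\qquad\text{or}\qquad\Delta^2\ge\varepsilon(1+\tau)^2\log N .$$
*For $N\ge N_0(\varepsilon)$, ISC labels all $N$ points correctly with probability at least $1-2N^{-c_\varepsilon}$. It uses $N^\varepsilon+O(NKDd)$ operations.*

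**Theorem 3.** *Suppose that the points are given in uniformly random order, $w\ge N^{-\varepsilon/2}$, and $\mathcal I(\tau)\le(1-\varepsilon)\log N$. For $N\ge N_0(\varepsilon)$, every procedure recovers the partition with probability at most $2\exp(-N^{\varepsilon/4})$. This holds even if it knows the subspaces and the unnormalized points.*

Thus, for $\tau$ bounded below, the exact recovery threshold is $\mathcal I(\tau)=\log N$, and ISC attains it. For example, if all principal angles equal a small $\alpha$, the threshold is $d\sin^2\alpha\sim8\tau(1+\tau)\log N$.

**Comparison.** In the range $D/w\le N^{1/(2C_0)}$, Assumption A2 of Li et al. (2018) implies the hypotheses of Theorem 2 with $\varepsilon=1/2$. To see this, use their constants $g_1$, $g_2<1$ and $T$, and take $N\ge8$. The tail bound $2e^{-dt/2}$ for the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law gives
$$\sum_i\cos^2\alpha_i^{(kl)}\le dg_1^2\le dT^2\le2\log(2N).$$
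A2 also requires $d\ge4\log N$, so $\Delta^2\ge\frac83\log N$ and $T^2\le\frac23$. Moreover $\tau\le g_2^2/3\le T^2/48\le1/72$. Concavity of the logarithm then gives $\mathcal I(\tau)\ge\frac14\Delta^2\log18\ge1.9\log N$.

## 4. Conclusion

Iterated sub-clusters reach the exact recovery threshold for polynomially many subspaces in arbitrary position. The exponent $C_0$ is far too large for practical use. Reducing it, and deciding whether the threshold is attainable in polynomial time as $\tau\to0$, are left open.

## Appendix A. Proofs of Main Theorems

Until the proof of Theorem 1, we treat the drawn points as independent samples from the mixture with weights $w_k$. We use freely that $L$ is large and $K,D,1/w\le e^L$. We need the following standard facts.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $x\sim\mathcal N(0,Q)$, $\|Q\|\le4$ and $A$ is symmetric, then
$$\mathbb P\big[|x^TAx-\langle A,Q\rangle|\ge t\big]\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).\tag{1}$$
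Hence $\|x^TAx-\operatorname{tr}A\|_p\le C(\sqrt p\|A\|_F+p\|A\|)$ for $p\ge2$. Also, for $x\sim\mathcal N(0,\Sigma_k)$ and $0<\delta\le1$,
$$\mathbb P\big[\,\big||x|^2/J-1\big|\ge\delta\,\big]\le2e^{-c\delta^2F^2}.\tag{2}$$

**Wiener chaos** (Janson, 1997). A polynomial of degree at most $j$ satisfies $\|f\|_p\le(p-1)^{j/2}\|f\|_2$ for $p\ge2$ (hypercontractivity). Define
$$f^\sharp(v)=\int f(x)e^{v\cdot x-|v|^2/2}\,d\gamma(x).$$
This transform is injective, and it maps the $j$-th chaos onto the homogeneous polynomials of degree $j$. If $f^\sharp(v)=\langle A,v^{\otimes j}\rangle$ with $A$ symmetric, then $\|f\|_2^2=j!\|A\|_F^2$. So the substitution $v\mapsto Mv$ multiplies the norm of $f$ by at most $\|M\|^j$.

**Gaussian densities.** Let $\rho_G$ be the density of $\mathcal N(0,I+G)$ with respect to $\gamma$. For $\|G\|,\|G'\|\le1/2$, direct computation and Pinsker's inequality give
$$\rho_G^\sharp(v)=e^{v^TGv/2},\qquad\|\rho_G\|_2^2=\det(I-G^2)^{-1/2}\le e^{\|G\|_F^2},\qquad\|\rho_G-\rho_{G'}\|_1\le C\|G-G'\|_F.\tag{3}$$

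**Leading eigenspaces.** Let $A=\operatorname{top}(Z)-P_k$. Then $\|A\|\le1$, $\|A\|_F\le2F$, $\langle A,Z\rangle\ge0$ and $\langle A,\Sigma_k\rangle=-\kappa\|A\|_F^2/2$. Therefore, for $a>0$,
$$\tfrac12a\kappa\|A\|_F^2\le\langle A,Z-a\Sigma_k\rangle.\tag{4}$$

Distances between matrices are Frobenius distances. An *$r$-cover* is a list $\mathcal L$ of at most $e^{2L}$ matrices $\Sigma(P)$ such that every $\Sigma_k$ is within $r$ of some member.

**Lemma 1.** *Let $\mathcal L$ be an $r$-cover and $y$ a point from cluster $k$. With probability at least $1-2e^{2L-cr^2}$, the maximizer of $y^T\Sigma y$ over $\mathcal L$ is within $3r$ of $\Sigma_k$.*

*Proof.* Let $\Sigma'\in\mathcal L$ be within $r$ of $\Sigma_k$, and let $\Sigma''\in\mathcal L$ be at distance $\delta>3r$. The three matrices have equal Frobenius norms, so $\langle\Sigma_k,\Sigma'-\Sigma''\rangle\ge(\delta^2-r^2)/2\ge4\delta^2/9$. Also $\|\Sigma'-\Sigma''\|_F\le4\delta/3$ and $\|\Sigma'-\Sigma''\|\le1$. Apply (1) and a union bound. ∎

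**Lemma 2.** *Put $\delta=10^{-24}$ and $\Lambda=3L/\delta$, and suppose $F\ge C\sqrt L$. Given a point $y_0$ from cluster $k$, draw $e^{O(L)}$ points and keep those with $\langle y_0,y\rangle^2\ge2\Lambda F^2/J^2$. Let $\hat P=\operatorname{top}(\sum_{\rm kept}yy^T)$. Then $\|\Sigma(\hat P)-\Sigma_k\|_F\le10^{-5}F$ with probability at least $1-e^{-10L}$.*

*Proof.* Fix a symmetric $A$ with $\|A\|\le1$ and $\|A\|_F\le2F$. By (1) and (2), a point of cluster $l$ satisfies
$$\big||x|^2/J-1\big|\le\delta/10,\qquad|Jy^TAy-\langle A,\Sigma_l\rangle|\le\delta F^2\tag{5}$$
except with probability $e^{-10\Lambda}$. Apply this to $y_0$ with $A=\Sigma_l$. We may then assume that, for all $l$, the number $v_l=Jy_0^T\Sigma_ly_0/F^2$ is within $\delta$ of $1-\|\Sigma_k-\Sigma_l\|_F^2/(2F^2)$.

Condition on $y_0$. A point of cluster $l$ is kept exactly when $v_lg^2\ge2\Lambda|x|^2/J$, where $g$ is standard normal. For $l=k$ this has probability at least $e^{-(1+3\delta)\Lambda}$. Call $l$ far if $\|\Sigma_k-\Sigma_l\|_F^2\ge20\delta F^2$. For far $l$, the probability is at most $e^{-(1+8\delta)\Lambda}+e^{-10\Lambda}$. So a kept point has a far label or violates (5) with conditional probability at most $e^{-10L}$.

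The matrix $Z=J\,\mathbb E[yy^T\mid\text{kept}]$ therefore satisfies, for every such $A$,
$$|\langle A,Z-\Sigma_k\rangle|\le\delta F^2+2\sqrt{20\delta}\,F^2+1.$$
By Chebyshev's inequality, $e^{O(L)}$ draws estimate $Z$ within distance $1$, except with probability $e^{-20L}$. Now (4) gives $\kappa^2\|\hat P-P_k\|_F^2\le24\sqrt\delta F^2\le10^{-10}F^2$. ∎

**Lemma 3.** *Let $\rho(t)=\sum_{j\ge0}t^j\psi_j$ with $\|\psi_j\|_2\le B\,100^{-j}$. Let $|e_j|\le1$ and $m\ge1$. There are explicit numbers $c_0,\dots,c_m$, depending only on $m$ and the $e_j$, with $\sum|c_i|\le11^m$ and*
$$\Big\|\sum_je_j\psi_j-\sum_ic_i\rho(i/m)\Big\|_2\le B\,9^{-m}.$$

*Proof.* Consider the $i$-th Lagrange polynomial for the nodes $0,1/m,\dots,1$. Its coefficients $\ell_{ij}$ satisfy $\sum_j|\ell_{ij}|\le(2m)^m/(i!(m-i)!)$. Put $c_i=\sum_je_j\ell_{ij}$. Then $\sum|c_i|\le(4m)^m/m!\le11^m$. The terms with $j\le m$ cancel exactly. The others contribute at most $(1+11^m)B\,100^{-m}/99$. ∎

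### Setting for Lemmas 4–9

These lemmas describe one round of Step 2. Fix an $r$-cover $\mathcal L$ with $C_4\sqrt L\le r\le10^{-5}F$, and fix a member $\Sigma_0=\Sigma(P_0)$. Put
$$R=1000r,\qquad s=C_1\sqrt L/r,\qquad\eta=e^{-C_2L},\qquad\hat s=C_3\sqrt L/r .$$
The constants $C_1,C_2,C_3,C_4,C_0$ are chosen in this order, each large in terms of the earlier ones. In particular $2s\le\hat s$, and $\hat s$ is smaller than any absolute constant we require.

A quantity is *moderate* if it is at most $e^{C'L}$, where $C'$ depends only on $C_1$. The choice of $C_2$ makes $1/\eta$ larger than every moderate quantity that occurs. Set $B=\exp(Cs^2R^2)$ for a large absolute $C$. This is moderate.

Normalization removes the length of each point, so we assign it a random length. Let $\tilde x=\sqrt{bJ}\,y$, where $\log b$ is uniform on $[-\log2,\log2]$. Then $\tilde x=\sqrt a\,x$ with $a=bJ/|x|^2$. The joint law of $\theta=(k,a)$ and $\tilde x$ is
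$$\mathbf 1\{|\tilde x|^2/J\in[\tfrac12,2]\}\ \pi(d\theta)\ \mathcal N(0,a\Sigma_k)(d\tilde x),\qquad\pi(d\theta)=\frac{w_k\,da}{a\log4}.\tag{6}$$
By (2), $\theta$ lies in $\Theta=\{1,\dots,K\}\times[\frac14,4]$ except with probability $2e^{-cr^2}$. Note that $\pi(\Theta)=2$. Define
$$H_\theta=a\Sigma_k-\Sigma_0,\qquad\Theta_j=\{\theta\in\Theta:\|H_\theta\|_F\le jR\}.$$
Then $\|H_\theta\|\le4$ and $|a-1|\le\|H_\theta\|_F/F$. For $0\le\lambda\le1$, the random map
$$\mathcal K_\lambda(x)=\sqrt\lambda\,x+(I-\lambda\Sigma_0)^{1/2}g,\qquad g\sim\gamma,$$
sends $\mathcal N(0,a\Sigma_k)$ to $\mathcal N(0,I+\lambda H_\theta)$.

Let $\mathcal A$ consist of the matrices $a\Sigma-\Sigma_0$, where $\Sigma\in\mathcal L$ and $a$ runs over a grid of mesh $r/F$ in $[\frac14,4]$. Then $|\mathcal A|\le e^{3L}$, and every $H_\theta$ is within $5r$ of $\mathcal A$. Define the computable seminorm
$$\|X\|_{\mathcal A}=\max_{A\in\mathcal A}\frac{|\langle X,A\rangle|}{\max\{\|A\|_F,r\}} .$$
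Testing against the nearest member of $\mathcal A$, and using (1), gives
$$\|H_\theta\|_F-10r\le\|H_\theta\|_{\mathcal A}\le\|H_\theta\|_F,\qquad\mathbb P\big[\|xx^T-Q\|_{\mathcal A}\ge\lambda r\big]\le2e^{3L-c\lambda^2r^2}\tag{7}$$
for $x\sim\mathcal N(0,Q)$, $\|Q\|\le4$ and $0<\lambda\le1$.

A *test* is a function given as the mean of a $[-1,1]$-valued variable that we can simulate at cost $e^{O(L)}$. To *estimate* a number means to approximate it at cost $e^{O(L)}$ with failure probability at most $\eta$.

The next lemma discards distant components. It also gives access to a mixture in which the signs of all $H_\theta$ are reversed.

**Lemma 4.** *There are signed measures*
$$\mu^\pm=\int_{\Theta_7}h_\theta^\pm\,\mathcal N(0,I\pm\hat sH_\theta)\,\pi(d\theta)$$
*against which the integral of any test can be estimated within $\eta$. Under $\mathcal N(0,I\pm\hat sH_\theta)$ we have $\mathbb E(h^\pm_\theta)^2\le1$. For $\theta\in\Theta_5$ we also have $\mathbb E(h_\theta^\pm-1)^2\le\eta^2$.*

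*Proof.* Let $\chi(x)$ indicate that $|x|^2/J\in[\frac12,2]$ and $\|xx^T-\Sigma_0\|_{\mathcal A}\le6R$. Take $x\sim\mathcal N(0,a\Sigma_k)$. By (2) and (7), except with probability $Ce^{3L-cr^2}$, we have $\chi(x)=1$ if $\theta\in\Theta_5$ and $\chi(x)=0$ if $\theta\notin\Theta_7$.

Fix $\theta\in\Theta_7$. Put $U=(a\Sigma_k)^{1/2}$ and $\tilde\chi(g)=\chi(Ug)$. The image of $\chi\cdot\mathcal N(0,a\Sigma_k)$ under $\mathcal K_\lambda$ has a density $p_\lambda$ with $0\le p_\lambda\le\rho_{\lambda H_\theta}$. Its transform is
$$p_\lambda^\sharp(v)=e^{\lambda v^TH_\theta v/2}\,\tilde\chi^\sharp(\sqrt\lambda\,Uv).\tag{8}$$
Since $\chi$ is even, $p_\lambda=\sum_j\lambda^j\varphi_j$, where $\varphi_j$ lies in the chaos of order $2j$ and does not depend on $\lambda$. Take $\lambda=100\hat s$. Orthogonality and (3) give $\|\hat s^j\varphi_j\|_2\le e^{C\hat s^2R^2}100^{-j}$. So the series defines $p_\lambda$ for $\lambda=\pm\hat s$, and (8) holds for both values.

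For these values put $Q=I+\lambda H_\theta$. Define $\tilde h$ by $\tilde h^\sharp(v)=\tilde\chi^\sharp(\sqrt\lambda\,UQ^{-1/2}v)$. It is real because only even degrees occur. Since $|\lambda|\,\|UQ^{-1/2}\|^2\le1$, we have $\|\tilde h\|_2\le\|\tilde\chi\|_2$ and $\|\tilde h-1\|_2\le\|\tilde\chi-1\|_2$. Set $h^\pm_\theta(x)=\tilde h(Q^{-1/2}x)$. Then $h^\pm_\theta\rho_{\lambda H_\theta}$ has transform (8), so it equals $p_\lambda$. This proves the claims about $h_\theta^\pm$.

Apply Lemma 3 with $e_j=(\pm1)^j$. We may choose $m=O(L)$, with a constant independent of $C_4$, so that $\int\phi\,d\mu^\pm$ is within $\eta/3+11^mCe^{3L-cr^2}$ of
$$\sum_ic_i\,\mathbb E\big[\chi(\tilde x)\,\phi(\mathcal K_{i\hat s/m}(\tilde x))\big].$$
The second error term is at most $\eta/3$ by the choice of $C_4$. Sample averages estimate the displayed sum within $\eta/3$. ∎

Split $x=(u,z)$ as follows. For the sign $+$, $u$ is the component in the range of $P_0$ and $z$ is the orthogonal component. For the sign $-$, the roles are exchanged.

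**Lemma 5.** *For each sign there is a function $\omega^\pm(u,z',z'')$ with the following properties.*

*(i) $\|\omega^\pm\|_2\le B$, and for almost every $u$ the kernel $\omega^\pm(u,\cdot,\cdot)$ is positive semidefinite.*

*(ii) The integral of any test against $\omega^\pm d\gamma$ can be estimated within $C\eta$.*

*(iii) Put $\Gamma^\pm(f)=\int f(u,z')f(u,z'')\,\omega^\pm d\gamma$. For $f\in L^4(\gamma)$, $\theta\in\Theta_2$, $t\in[0,1]$ and $0<h\le1/D$,*
$$|\langle f,\rho_{\pm tsH_\theta}\rangle|\le\frac Ch\sqrt{\Gamma^\pm(f)/w}+CB\|f\|_4\big(\eta+\sqrt{hD}\big).$$

*Proof.* Let $E$ be the $zz$ block of $(5\hat sR/F)\Sigma_0$. Apply three operations to a vector $x$.

1. *Clone.* Put $x'=(x+\xi')/\sqrt2$ and $x''=(x+\xi'')/\sqrt2$. Here $\xi',\xi''$ are jointly Gaussian and each is standard. Their $u$ blocks are equal, and their $z$ blocks have cross-covariance $E-I$.
2. *Screen.* Keep the pair only if $\|x'x'^T-I\|_{\mathcal A}$ and $\|x''x''^T-I\|_{\mathcal A}$ are both at most $2\hat sR$.
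3. *Add noise.* Draw $t$ uniformly from $[0,1]$ and put $\lambda=2ts/\hat s$. Output $X'=\sqrt\lambda x'+\sqrt{1-\lambda}\,g'$ and $X''=\sqrt\lambda x''+\sqrt{1-\lambda}\,g''$. The standard Gaussian vectors $g',g''$ have equal $u$ blocks and independent $z$ blocks.

The outputs share their $u$ block. Let $\omega^\pm$ be the output density for the input measure $\int_{\Theta_5}\mathcal N(0,I\pm\hat sH_\theta)\,\pi(d\theta)$.

Given $\theta$, each clone has covariance $I\pm\hat sH_\theta/2$. By (7) and the choice of $C_3$, the pair is kept with probability at least $1-\eta^2$ if $\theta\in\Theta_3$, and at most $\eta^2$ if $\theta\notin\Theta_5$. By Lemma 4 and Cauchy–Schwarz, the input $\mu^\pm$ gives the same output up to $C\eta$ in total variation. This proves (ii).

Fix $\theta\in\Theta_5$ and $t$, and write $G=\pm\hat sH_\theta$. Without screening, the output triple is Gaussian with covariance $I+\lambda G'$. The blocks of $2G'$ are blocks of $G$ or equal $G_{zz}+E$. Thus $\|\lambda G'\|\le Cs$ and $\|\lambda G'\|_F\le CsR$. Screening only removes mass, so (3) gives $\|\omega^\pm\|_2\le B$.

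For positivity, write $H_\theta=a\kappa(P_k-P_0)+(a-1)\Sigma_0$. Put $\beta=\hat sa\kappa\le1$. Let $\Pi=P_k$ for the sign $+$, and $\Pi=I-P_k$ for the sign $-$. Since $|a-1|\le5R/F$, in both cases
$$G_{zz}+E\succeq\beta\Pi_{zz},\qquad G_{zu}=\beta\Pi_{zu}.$$
As $\Pi$ is a projection, $\Pi_{zu}\Pi_{uz}=\Pi_{zz}-\Pi_{zz}^2\preceq\Pi_{zz}$. Given the common $u$ block of the clones, the cross-covariance of their $z$ blocks is therefore
$$\tfrac12(G_{zz}+E)-\tfrac14G_{zu}(I+\tfrac12G_{uu})^{-1}G_{uz}\ \succeq\ \tfrac12(\beta-\beta^2)\Pi_{zz}\ \succeq\ 0 .$$

An exchangeable Gaussian pair with positive semidefinite cross-covariance is a common Gaussian vector plus two i.i.d. terms. Screening acts on each clone separately. Hence the two outputs, with their screening indicators, are conditionally i.i.d. given a $\sigma$-field that determines their common $u$ block. It follows that
$$\mathbb E_{\theta,t}\big[f(X')f(X'')\mathbf 1_{\rm kept}\big]\ge\big(\mathbb E_{\theta,t}[f(X')\mathbf 1_{x'\text{ passes}}]\big)^2\ge0.\tag{9}$$
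Taking $f(u,z)=\mathbf 1_S(u)\phi(z)$, with $S$ arbitrary and $\phi$ in a countable dense set, completes (i).

For (iii), consider the triples $(k,a',t')$ with $|a'-a|\le h$, $|t'-t|\le h$ and $t'\in[0,1]$. They have measure at least $cwh^2$, and $\theta'=(k,a')$ lies in $\Theta_3$. By (9), one of them satisfies
$$\big|\mathbb E_{\theta',t'}[f(X')\mathbf 1_{x'\text{ passes}}]\big|\le Ch^{-1}\sqrt{\Gamma^\pm(f)/w}.$$
Without screening, $X'$ has density $\rho'=\rho_{\pm t'sH_{\theta'}}$. Removing the indicator costs at most $\eta\langle f^2,\rho'\rangle^{1/2}\le\eta B\|f\|_4$. With $\rho=\rho_{\pm tsH_\theta}$, (3) gives $\|\rho-\rho'\|_1\le ChD$. Finally, $|\langle f,\rho-\rho'\rangle|^2\le\langle f^2,\rho+\rho'\rangle\|\rho-\rho'\|_1$. ∎

For $\theta\in\Theta_2$, let $\psi_{\theta,j}$ be the component of $\rho_{sH_\theta}$ in the chaos of order $2j$. By (3), applied also to $100sH_\theta$,
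$$\psi_{\theta,j}^\sharp(v)=\frac{(s\,v^TH_\theta v/2)^j}{j!},\qquad\rho_{tsH_\theta}=\sum_jt^j\psi_{\theta,j}\quad(|t|\le1),\qquad\|\psi_{\theta,j}\|_2\le B\,100^{-j}.\tag{10}$$

The next lemma is the compression step. Its dimension bound does not depend on the input space.

**Lemma 6.** *Let $0<\epsilon<1$ and the integer $T\ge1$ be such that $1/\epsilon$ and $2^T$ are moderate. There is a moderate $m_0$ with the following property. For every space $V$ of polynomials of degree at most $2T$, the construction below gives $W\subseteq V$ with $\dim W\le m_0$ and*
$$\operatorname{dist}(\psi_{\theta,j},W)\le5\operatorname{dist}(\psi_{\theta,j},V)+\epsilon\qquad(\theta\in\Theta_2,\ j\ge0).$$

*Proof.* Put $\epsilon'=\epsilon^2/(60B)$. There is $\epsilon_1>0$, with $1/\epsilon_1$ moderate, such that for either sign
$$\|f\|_4\le9^T\ \text{ and }\ \Gamma^\pm(f)\le\epsilon_1\quad\Longrightarrow\quad|\langle f,\psi_{\theta,j}\rangle|\le\epsilon'\ \text{ for all }\theta\in\Theta_2,\ j\ge0.\tag{11}$$
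Indeed, by Lemma 3 and (10), $|\langle f,\psi_{\theta,j}\rangle|\le9^{T-m}B+11^m\sup_t|\langle f,\rho_{\pm tsH_\theta}\rangle|$. Apply Lemma 5(iii), choosing first $m$, then $h$, then $\epsilon_1$.

**Step 1: a greedy list for each sign.** Fix a sign. A subscript $u$ denotes restriction to a fixed $u$, so that $f_u=f(u,\cdot)$. Norms and inner products of such functions are taken in $z$. Given unit vectors $f_1,\dots,f_m\in V$, define an operator $\mathsf R$ on $L^2(\gamma)$ that acts separately for each $u$ by
$$\mathsf R_u=\Big(I+\sum_{i\le m}f_{i,u}\otimes f_{i,u}\Big)^{-1}.$$
Then $0\preceq\mathsf R\preceq I$. For $f\in V$, the function $\mathsf R_uf_u$ is a polynomial in $z$ of degree at most $2T$, with norm at most $\|f_u\|_2$. Two applications of hypercontractivity give $\|\mathsf Rf\|_4\le9^T\|f\|_2$.

Start with the empty list. At each step, either append a unit $f\in V$ with $\Gamma(\mathsf Rf)\ge\epsilon_1/2$, or stop with $\Gamma(\mathsf Rf)\le\epsilon_1$ for all unit $f\in V$. An approximate top eigenvector of this quadratic form decides between the two.

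To bound the length $m$, consider $\Psi=\mathbb E_u\operatorname{tr}[(I-\mathsf R_u)\omega_u]$. The operator $I-\mathsf R_u$ has Hilbert–Schmidt norm at most $\sqrt m$, so $\Psi\le B\sqrt m$. Put $\ell_u=\langle\mathsf R_uf_u,\omega_u\mathsf R_uf_u\rangle$. By Lemma 5(i), $0\le\ell_u\le\|\omega_u\|_{HS}\|f_u\|_2^2$. By the Sherman–Morrison formula, appending $f$ increases $\Psi$ by at least
$$\mathbb E_u\frac{\ell_u}{1+\|f_u\|_2^2}\ \ge\ \frac{(\mathbb E_u\ell_u)^2}{\mathbb E_u[\ell_u(1+\|f_u\|_2^2)]}\ \ge\ \frac{\epsilon_1^2}{C^TB}.$$
Here we used Cauchy–Schwarz and hypercontractivity. So $m\le(C^TB^2/\epsilon_1^2)^2$, whatever $V$ is. Let $\mathsf R^\pm$ be the final operators and $m^\pm$ the final lengths.

**Step 2: approximation.** Estimate the form $\mathcal Q(f)=\langle f,(\mathsf R^++\mathsf R^-)f\rangle$ on $V$ within $\epsilon'/B$ in operator norm. Let $W$ be spanned by the eigenvectors of the estimate with eigenvalue at most $1/10$.

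Let $\psi=\psi_{\theta,j}$, let $f$ be its projection on $V$, and put $\delta=\|\psi-f\|_2$. For either sign, (11) and $\mathsf R^2\preceq\mathsf R$ give
$$\langle f,\mathsf Rf\rangle\le|\langle\psi,\mathsf Rf\rangle|+\delta\|\mathsf Rf\|_2\le B\epsilon'+\tfrac12\delta^2+\tfrac12\langle f,\mathsf Rf\rangle .$$
Thus $\mathcal Q(f)\le4B\epsilon'+2\delta^2$. Since $\operatorname{dist}(f,W)^2\le10\mathcal Q(f)+20B\epsilon'$, we obtain $\operatorname{dist}(\psi,W)^2\le21\delta^2+\epsilon^2$.

**Step 3: dimension.** Put $\mathsf P^\pm=I-\mathsf R^\pm$. A unit $f\in W$ has $\mathcal Q(f)\le1/5$, so
$$\langle f,\mathsf P^+\mathsf P^-f\rangle=1-\mathcal Q(f)+\langle\mathsf R^+f,\mathsf R^-f\rangle\ge1-\tfrac32\mathcal Q(f)\ge0.7 .$$
Hence $0.49\dim W\le\|\mathsf P^+\mathsf P^-\|_{HS}^2$.

Use the coordinates $(u,z)$ of the sign $+$, and let $\mathbf f^\pm$ be the vectors of listed polynomials. The operator $\mathsf P^+$ acts on $z$ through the kernel
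$$k^+_u(z,z')=\mathbf f^+(u,z)^T(I+M_u)^{-1}\mathbf f^+(u,z'),\qquad M_u=\mathbb E_z[\mathbf f^+(\mathbf f^+)^T].\tag{12}$$
It satisfies $\mathbb E_z\,k_u^+(z,z')^2\le|\mathbf f^+(u,z')|^2$. Likewise $\mathsf P^-$ acts on $u$ through a kernel with $\mathbb E_{u'}k^-_{z'}(u,u')^2\le|\mathbf f^-(u,z')|^2$. The product $\mathsf P^+\mathsf P^-$ is the integral operator with kernel $k^+_u(z,z')\,k^-_{z'}(u,u')$. Therefore
$$\|\mathsf P^+\mathsf P^-\|_{HS}^2\le\mathbb E\big[|\mathbf f^+|^2|\mathbf f^-|^2\big]\le81^Tm^+m^-,$$
which is moderate. ∎

**Lemma 7.** *One can construct a space $W$ of polynomials, of moderate dimension, such that $\operatorname{dist}(\rho_{sH_\theta},W)\le e^{-300L}$ for all $\theta\in\Theta_2$.*

*Proof.* Let $T$ be the least integer with $B\,100^{-T}\le e^{-301L}$. For $j\le T$ we build a subspace $W_j$ of the chaos of order $2j$. The space $W_0$ consists of the constants.

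Let $f\diamond A$ be the polynomial with transform $f^\sharp(v)\,v^TAv$. By (10), $\psi_{\theta,j}=\psi_{\theta,j-1}\diamond sH_\theta/(2j)$. If $f$ lies in the chaos of order $2j-2$, then $f\diamond A$ is the top chaos component of $f(x)(x^TAx-\operatorname{tr}A)$. Hölder's inequality with exponents $2+1/j$ and $4j+2$, hypercontractivity and (1) give
$$\|f\diamond sH_\theta/(2j)\|_2\le C(1+sR/\sqrt j)\,\|f\|_2 .\tag{13}$$

Given a basis of $W_{j-1}$, form the products $f\diamond A$, with $f$ in that basis and $A$ in an orthonormal basis of the symmetric matrices. Let $V_j$ be their span, after discarding the directions in which their estimated Gram matrix has eigenvalue below $\epsilon^2/B^4$. Apply Lemma 6 to $V_j$ to obtain $W_j$. Thus $\dim V_j\le D^2m_0$ for every $j$.

Let $\delta_j=\sup_{\Theta_2}\operatorname{dist}(\psi_{\theta,j},W_j)$, and let $f$ be the projection of $\psi_{\theta,j-1}$ on $W_{j-1}$. Then $f\diamond sH_\theta/(2j)$ is a combination of the products with coefficient norm at most $B^2$. It is therefore within $2\epsilon$ of $V_j$. By (13) and Lemma 6,
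$$\delta_j\le C(1+sR/\sqrt j)\,\delta_{j-1}+C\epsilon,\qquad\delta_0=0.$$
So $\delta_j\le TC^Te^{2sR\sqrt T}\epsilon$, a moderate multiple of $\epsilon$. Choose $\epsilon$ so that $\sum_j\delta_j\le e^{-301L}$, and take $W=\bigoplus_{j\le T}W_j$. ∎

Define
$$p=\int_{\Theta_2}\rho_{sH_\theta}\,\pi(d\theta),\qquad\mathcal O=\{x:\|xx^T-I\|_{\mathcal A}\le sR/10\}.$$

**Lemma 8.** *One can compute $\hat f\in W$ with $\|\hat f\|_2\le3B$ and $\|\mathbf 1_{\mathcal O}(\hat f-p)\|_2\le e^{-200L}$.*

*Proof.* By (2) and (6), the law of $\mathcal K_s(\tilde x)$ is within $\eta$ of $(p+p')\gamma$ in total variation, where $0\le p'\le\int_{\Theta\setminus\Theta_2}\rho_{sH_\theta}\,\pi(d\theta)$. We first show that $p'$ is negligible on $\mathcal O$.

Let $\theta\in\Theta\setminus\Theta_2$, $G=sH_\theta$ and $M=G(I+G)^{-1}$. Choose $A\in\mathcal A$ within $5r$ of $H_\theta$. Since $\|G\|\le0.01$, expanding in the eigenvalues of $G$ gives
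$$\rho_G(x)^2=\det(I+G)^{-1}e^{x^TMx}\le\exp\big(-0.4\|G\|_F^2+\langle xx^T-I,M\rangle\big).$$
On $\mathcal O$ we have $\langle xx^T-I,sA\rangle\le s^2R\|A\|_F/10\le0.06\|G\|_F^2$. The remainder $E=M-sA$ satisfies $\|E\|_F\le0.02\|G\|_F$ and $\|E\|\le1/4$, so $\int e^{\langle xx^T-I,E\rangle}d\gamma\le e^{2\|E\|_F^2}$. Altogether,
$$\|\mathbf 1_{\mathcal O}\rho_G\|_2^2\le e^{-\|G\|_F^2/4}\le e^{-s^2R^2}.$$
Hence $\|\mathbf 1_{\mathcal O}p'\|_2\le e^{-300L}$.

Now minimize the convex quadratic $\int_{\mathcal O}f^2d\gamma-2\int_{\mathcal O}f\,(p+p')\,d\gamma$ over $\{f\in W:\|f\|_2\le3B\}$, to accuracy $e^{-600L}$. Its coefficients can be estimated from samples of $\gamma$ and $\mathcal K_s(\tilde x)$. Up to a constant, it equals $\|\mathbf 1_{\mathcal O}(f-p-p')\|_2^2$. The projection of $p$ on $W$ is feasible, and by Lemma 7 it is within $2e^{-300L}$ of $p$. The triangle inequality gives the claim. ∎

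We can now define the new estimate for a sampled point $y$. Choose $\Sigma_0\in\mathcal L$ to maximize $y^T\Sigma_0y$, and use the $\hat f$ and $\mathcal O$ belonging to this $\Sigma_0$. Draw $\log b$ uniformly from $[-r/F,r/F]$ and $\xi\sim\gamma$. Put
$$X=\mathcal K_s(\sqrt{bJ}\,y),\qquad x_0=\frac{X+\xi}{\sqrt2},\qquad\Phi(x_1)=\Sigma_0+\frac2s(x_1x_1^T-I),$$
$$Z=\mathbb E_{x_1\sim\gamma}\Big[(\mathbf 1_{\mathcal O}\hat f)\Big(\frac{x_0+x_1}{\sqrt2}\Big)\Phi(x_1)\Big].$$
Let $\hat Z$ be a Monte Carlo estimate of $Z$, and put $\hat P=\operatorname{top}(\hat Z)$. The weighted draws of $x_1$ form the synthetic sub-cluster of $y$.

**Lemma 9.** *For a fresh point $y$ from the mixture, with label $k$, we have $\|\Sigma(\hat P)-\Sigma_k\|_F\le r/2$ with probability at least $1-e^{-10L}$.*

*Proof.* By Lemma 1 and a union bound over $\mathcal L$, it suffices to fix $\Sigma_0$ and show the following: the event that $\|\Sigma_k-\Sigma_0\|_F\le3r$ and the conclusion fails has probability at most $e^{-20L}$.

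Put $a=bJ/|x|^2$. By (2), $|a-1|\le2r/F$ except with probability $2e^{-cr^2}$. So we may restrict attention to the event $\mathcal E=\{\|H_\theta\|_F\le5r\}$. As in (6), the law of $(\theta,X,\xi)$ on $\mathcal E$ is at most $F/r\le e^L$ times the finite measure
$$\mathbb Q=\mathbf 1_{\Theta_2}\,\pi(d\theta)\ \mathcal N(0,I+sH_\theta)(dX)\ \gamma(d\xi).$$
We work under $\mathbb Q$.

Put $x_1=(X-\xi)/\sqrt2$. The pair $(x_0,x_1)$ has density $p((x_0+x_1)/\sqrt2)$. Let $q$ be the density of $x_0$. Let $(\theta',x_1')$ be a conditionally independent copy of $(\theta,x_1)$ given $x_0$, and put $X'=(x_0+x_1')/\sqrt2$. Write $G=sH_{\theta'}/2$ and $\zeta=G(I+G)^{-1}x_0$. Gaussian conditioning gives
$$\mathbb E[\Phi(x_1')\mid\theta,\theta',x_0]=a\Sigma_k+E_1+E_2,\qquad E_1=H_{\theta'}-H_\theta,\quad E_2=\frac2s\big(\zeta\zeta^T-G^2(I+G)^{-1}\big).\tag{14}$$

Let $\mathcal B$ be the event that $\|E_1\|_F>r/100$, or $X'\notin\mathcal O$, or $|\zeta|^2>3s^2R^2$. We claim that $\mathbb Q(\mathcal E\cap\mathcal B)\le e^{-200L}$.

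Partition $\Theta_2$ into at most $e^{2L}$ cells, on each of which $H_\theta$ varies by at most $r/1000$. Let $q_i$ be the contribution of cell $i$ to $q$. The measure of $\{\theta\in\text{cell }i,\ \theta'\in\text{cell }j\}$ is
$$\int\frac{q_iq_j}q\,d\gamma\le\int\min\{q_i,q_j\}\,d\gamma .$$
If these cells allow $\|E_1\|_F>r/100$, then representatives $H,H'$ of them are at least $r/125$ apart. By (1), the sign of $\langle x_0x_0^T-I-s(H+H')/4,\,H-H'\rangle$ distinguishes the cells with error probability at most $2e^{-cs^2r^2}$. So the integral is at most $Ce^{-cs^2r^2}$.

On $\mathcal E\cap\{\|E_1\|_F\le r/100\}$ we have $\|H_{\theta'}\|_F\le6r$. By (7), the part of this event where $X'\notin\mathcal O$ has measure at most $Ce^{3L-cs^2r^2}$. Finally $\|G\|_F\le sR$, so (1) bounds the measure of $\{|\zeta|^2>3s^2R^2\}$ by $Ce^{-cs^2R^2}$. Since $s^2r^2=C_1^2L$, the claim follows for large $C_1$.

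Let $\mathbb E'$ denote conditional expectation given $(\theta,x_0)$. By (14),
$$\hat Z/q(x_0)=a\Sigma_k+\mathbb E'[E_1\mathbf 1_{\mathcal B^c}]+\mathbb E'[E_2\mathbf 1_{\mathcal B^c}]+E_3,$$
where
$$E_3=\mathbb E'\big[(E_1+E_2)\mathbf 1_{\mathcal B}-\Phi(x_1')\mathbf 1_{X'\notin\mathcal O}\big]+\frac{\mathbb E_{x_1\sim\gamma}[\mathbf 1_{\mathcal O}(\hat f-p)\Phi]+\hat Z-Z}{q(x_0)}.$$
The Frobenius norms of $E_1$, $E_2$ and $\Phi$ have second moments at most $e^{5L}$. Take enough Monte Carlo draws that $\int\mathbb E\|\hat Z-Z\|_F\,d\gamma(x_0)\le e^{-100L}$. Integration against $\mathbb Q$ cancels the denominator $q$. By the claim, Lemma 8 and Cauchy–Schwarz, the integral of $\|E_3\|_F$ over $\mathcal E$ is at most $e^{-90L}$. Hence $\|E_3\|_F\le1$ on $\mathcal E$, outside a set of measure $e^{-90L}$.

Off $\mathcal B$ we have $\|E_2\|_*\le10sR^2$. Let $\delta=\kappa\|\hat P-P_k\|_F$. Since $a\ge1/2$ and $\|\hat P-P_k\|\le1$, (4) gives
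$$\delta^2/4\le(r/100+1)\delta+10sR^2\le r\delta/50+r^2/100 .$$
Therefore $\delta\le r/2$. ∎

### Proof of Theorem 1

**Step 1: sampling and cost.** There are at most $L$ rounds. By Appendix B, each costs $e^{O(L)}$, and all its estimates succeed except with probability $e^{-10L}$. For large $C_0$, Stage 1 therefore uses at most $e^{C_0L/3}$ draws and operations. The draws can be coupled with independent samples from the mixture unless an index repeats. By B1, a repeat has probability at most $e^{-10L}$.

**Step 2: part (a).** A sample of $n$ points misses some cluster with probability at most $Ke^{-3L}\le e^{-2L}$. If $10^{-5}F<C_4\sqrt L$, every matrix $\Sigma(P)$ is within $2F\le r_*$ of every $\Sigma_k$, and (a) is immediate.

Otherwise, Lemma 2 shows that each initial estimate is within $r=10^{-5}F$ of its own $\Sigma_k$. The estimates thus form an $r$-cover. By Lemma 9, each round preserves both properties while halving $r$. At the end $r<C_4\sqrt L\le r_*$. The total failure probability is at most $(L+1)\big(e^{-2L}+(n+1)e^{-10L}\big)$.

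**Step 3: part (b).** Under B2, the matrices $\Sigma_k$ are at least $10r_*$ apart. So Step 3 of the algorithm finds the true classes. By Lemma 1, all points drawn in Step 4 are assigned correctly, except with probability $Ce^{52L-cr_*^2}\le e^{-10L}$.

By symmetry, a point of cluster $k$ has $\mathbb E\,yy^T=\mu_1P_k+\mu_2(I-P_k)$. Put $\lambda=1-\kappa$. In suitable coordinates $|x|^2=g_1^2+\lambda g_2^2+S$, where $g\sim\gamma$ and $S\ge0$ depends only on the other coordinates. Averaging over the exchange of $g_1$ and $g_2$ gives
$$\mu_1-\mu_2=\mathbb E\,\frac{(1-\lambda^2)g_1^2g_2^2+\kappa S(g_1^2+g_2^2)/2}{(g_1^2+\lambda g_2^2+S)(g_2^2+\lambda g_1^2+S)}\ge\kappa\,\mathbb E\frac{g_1^2g_2^2}{|g|^4}=\frac{\kappa}{D(D+2)}.$$
B2 forces $\kappa\ge D^{-1/2}$. So the mean of $\mathbf 1\{\text{label}=k\}\,yy^T$ has eigengap at least $e^{-3L}$. By Chebyshev's inequality, its average over the points of Step 4 is within $e^{-20L}$ of this mean, except with probability $e^{-10L}$. The argument for (4) then gives $\|\bar P_k-P_k\|_F\le e^{-15L}$. All failure probabilities sum to at most $e^{-L}$. ∎

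### Proof of Theorem 2

We have $\mathcal I(\tau)\le\Delta^2/(16\tau(1+\tau))$. If $\tau\ge\varepsilon/15$, then B3 gives $\Delta^2\ge\varepsilon(1+\tau)^2\log N$. So B1 and B2 hold in both cases, and Theorem 1 applies.

In this proof take $x\sim\mathcal N(0,P_k+\tau I)$. All $N$ points satisfy $|x|^2\le(1+\tau)e^{2L}$, except with probability $2N\exp(-ce^{2L})$. On this event and that of Theorem 1, a point of cluster $k$ is labeled correctly whenever
$$x^T(P_k-P_l)x>2(1+\tau)e^{-13L}\qquad\text{for all }l\ne k.\tag{15}$$
This condition does not involve the estimates, so it also covers the points used in Stage 1.

Put $\tau'=\max\{\tau,e^{-L}\}$ and $\lambda=1/(2\tau'(1+\tau'))$. The projections $P_k,P_l$ decompose into $2\times2$ blocks, one for each nonzero principal angle $\alpha$, and a part on which they agree. On such a block,
$$\det\big(I+\lambda(P_k+\tau I)(P_k-P_l)\big)=1+\big(\lambda-\lambda^2\tau(1+\tau)\big)\sin^2\alpha\ge1+\frac{\sin^2\alpha}{4\tau'(1+\tau')}.$$
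Both eigenvalues are positive, since the trace and determinant are. Hence $\mathbb E\exp(-\lambda x^T(P_k-P_l)x/2)\le e^{-\mathcal I(\tau')}$. As $\lambda(1+\tau)\le e^L$, Markov's inequality shows that (15) fails for a given $l$ with probability at most $e^{1-\mathcal I(\tau')}$.

If $\tau'=\tau$, then $\mathcal I(\tau')\ge(1+\varepsilon)\log N$ by B3. Otherwise, concavity gives $\mathcal I(\tau')\ge\frac14\Delta^2\log(1+e^L/8)\ge2\log N$ for large $N$. A union bound shows that (15) fails for some point with probability at most $eKN^{-\varepsilon}\le N^{-c_\varepsilon}/2$. Stage 1 costs at most $e^{C_0L}=N^\varepsilon$, and Stage 2 costs $O(NKDd)$. ∎

### Proof of Theorem 3

Let $k,l$ attain $\mathcal I=\mathcal I(\tau)$. Let $p_k,p_l$ be the Gaussian densities, and put $\ell=\log(p_l/p_k)$. A computation in the $2\times2$ blocks shows that $p_*=e^{\mathcal I}\sqrt{p_kp_l}$ is a probability density.

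On the $i$-th block, $\Sigma_k^{-1}\Sigma_l$ has eigenvalues $\nu_i$ and $1/\nu_i$. Put $t_i=(\nu_i-1)/(\nu_i+1)$. Then $\mathcal I=-\frac12\sum_i\log(1-t_i^2)$. Under $p_*$, the variable $\ell$ has the law of $\sum_it_i(g_i^2-g_i'^2)$, with independent standard normal $g_i,g_i'$. It is symmetric and has variance $4\sum t_i^2\le8\mathcal I$. Chebyshev's inequality gives $\mathbb P_*[0<\ell\le4\sqrt{\mathcal I}]\ge1/4$. Therefore
$$\beta:=\mathbb P_k[\ell>0]=\mathbb P_l[\ell<0]=e^{-\mathcal I}\,\mathbb E_*\big[e^{-\ell/2}\mathbf 1_{\ell>0}\big]\ge\tfrac14e^{-\mathcal I-2\sqrt{\mathcal I}}.$$

Reveal the cluster sizes and the label of one random point from each cluster. Recovering the partition is then equivalent to recovering the labels. The remaining labels have a uniform prior, so maximum likelihood is optimal. It fails if some unrevealed point of cluster $k$ has $\ell>0$ and some unrevealed point of cluster $l$ has $\ell<0$, because exchanging their labels increases the likelihood. The success probability is thus at most $2(1-\beta)^{wN-1}$. This is at most $2\exp(-N^{\varepsilon/4})$ for large $N$. ∎

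## Appendix B. Additional Technical Discussion

We count operations on real numbers, including elementary functions and Gaussian or uniform draws. Eigendecompositions have polynomial cost. We verify that the constructions in Lemmas 6–9 cost $e^{O(L)}$.

**Representing polynomials.** The transform of each basis element of $V_j$ is stored as a linear combination of the functions $f^\sharp(v)\,v^TAv$ from Lemma 7. The coefficients are moderate because small Gram eigenvalues were discarded. So all transforms can be evaluated exactly at a complex point, recursively in $j$, at moderate cost.

For $f$ in the chaos of order $2j$ and independent $x,\xi\sim\gamma$,
$$f(x)=\mathbb E_\xi f^\sharp(x+i\xi),\qquad\mathbb E|f^\sharp(x+i\xi)|^2=4^j\|f\|_2^2 .$$
By hypercontractivity, an average over $M$ draws of $\xi$ approximates $f$ in $L^p$, for any fixed $p$, within a moderate multiple of $M^{-1/2}$. The same bound controls $\hat Z-Z$ in Lemma 9.

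Gram matrices are estimated afresh at each degree. This gives bases that are orthonormal to any inverse-moderate accuracy. The spaces are defined by the stored coefficients, so these errors do not accumulate.

**Applying $\mathsf R$.** By (12), $\mathsf Rf=f-\mathbf f^T(I+M_u)^{-1}\mathbb E_z[\mathbf f f]$. For a given $u$, replace the two expectations over $z$ by sample averages. On positive semidefinite matrices, the map $M\mapsto(I+M)^{-1}$ is bounded by $1$ and is $1$-Lipschitz. By Hölder's inequality, $\mathsf Rf$ can therefore be evaluated to any inverse-moderate accuracy in $L^8$, at moderate cost. The averages are nested only to a bounded depth.

**Unbounded integrands.** The entries of the form $\Gamma(\mathsf Rf)$ are integrals $\int\phi\,\omega\,d\gamma$ in which $\|\phi\|_4$ is moderate. Replacing $\phi$ by its randomized approximation changes the integral by at most $B$ times the $L^2$ error. Clipping at level $\Lambda$ changes it by at most $B\|\phi\|_4^2/\Lambda$. Lemma 5(ii) estimates the clipped integral within $C\Lambda\eta$. The linear term in Lemma 8 is handled in the same way, with $\mathbf 1_{\mathcal O}(p+p')$ in place of $\omega$.

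The dimensions, the number of estimates, their inverse accuracies and the clipping levels are all moderate. They are therefore fixed before $\eta$. A large $C_2$ makes every estimate accurate enough, with total failure probability at most $e^{-10L}$ per round. If an estimate fails and a dimension or list exceeds its bound, the algorithm stops. So the cost bound holds on every run.
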